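# Approximating MAP in Bayesian Networks without Bounds on Cardinality or Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The (partial) maximum a posteriori (MAP) problem has a fully polynomial time approximation scheme (FPTAS) when both the treewidth $w$ and the number of states per variable $z$ are bounded (de Campos, 2010). We replace the two bounds by one parameter of the distribution of the $m$ MAP variables, its *pairwise width* $\kappa\le z^{w+1}$, defined from ranks of pairwise marginals. Given belief updating as a subroutine, a randomized algorithm finds a $(1+\varepsilon)$-approximation in any network in time $(m/\varepsilon)^{12\kappa}$, up to a fixed polynomial and a factor depending on $\kappa$. For bounded $w$ and $\kappa$ we obtain a deterministic FPTAS with no bound on the number of states. It covers distributions that no network of bounded treewidth and cardinality can represent. In the original setting we lower the running time to $(m/\varepsilon)^{z^{w+1}-1}$ times a fixed polynomial, and we give conditional lower bounds $\Omega(z^w)$ and $\Omega(\kappa)$ on the exponents. We also show that exact MAP takes expected polynomial time after a small random perturbation.

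## 1. Introduction

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph and one conditional table per node. The MAP problem asks for the most probable joint state of some variables, given evidence, after the others are summed out. Park and Darwiche [2] showed that it is hard to approximate even in polytrees, where belief updating is easy. De Campos [1] extended this to trees with unbounded cardinality. He also proved that there is an FPTAS when the treewidth $w$ and the cardinality $z$ are both fixed [1, Theorem 13]. The dominant factor in his time bound is $(ng/\varepsilon)^{2z^{w+1}}$, where $n$ is the number of nodes and $2^{-g}$ bounds the nonzero intermediate probabilities from below. Later work added convexity pruning and an anytime version [3] and treated influence diagrams [4]; see [5] for a survey. To our knowledge, the theorem of [1] remains the best result of its kind.

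This paper strengthens that theorem. We define the pairwise width $\kappa$ of a query, which depends only on the posterior distribution of the MAP variables. Our main result (Theorem 12) is that approximate MAP reduces to belief updating whenever $\kappa$ is bounded, with an exponent linear in $\kappa$. The graph and the cardinalities are arbitrary, and no decomposition has to be supplied. For bounded treewidth the algorithm can be made deterministic (Theorem 13), and it then applies to strictly more distributions than the scheme of [1] (Theorems 3 and 4). We also speed up the original case (Theorem 9) and give evidence that the exponent in the main result has the right order (Corollary 6).

Like [1, 3], we propagate lists of candidates through a tree. Theorem 9 prunes the lists with known geometric kernels [6, 7]. The width combines the rank of a mixed Hessian, which Abelson [8] used to measure communication, with rank-width [9]. Finding the tree and factoring the distribution along it are preparatory steps, for which we claim no novelty. The new ingredient is a pruning rule (Theorem 10 and Lemma 11) whose exponent is the rank of the pairwise marginals, up to a constant factor. That rank can be exponentially smaller than the dimension of the messages.

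## 2. Background

Let $\mathcal N$ be a BN with rational parameters and bit length $L$. Let $X_1,\dots,X_m$, with $m\ge2$, be the MAP variables, and let $M$ be the sum of their cardinalities. Given evidence $\mathbf e$ with $p(\mathbf e)>0$, we maximize $f(\mathbf x)=p(\mathbf x,\mathbf e)$. A $(1+\varepsilon)$-approximation is an $\mathbf x$ with $f(\mathbf x)\ge\max f/(1+\varepsilon)$. We take $1/\varepsilon$ to be a positive integer.

As in [1], MAP-$z$-$w$ is the problem with cardinalities at most $z$ and a moral graph of treewidth at most $w$, and MAP-$\infty$-$w$ has no cardinality bound. We write $C(\cdot)$ for a factor that depends only on its arguments, and poly for a polynomial whose degree is an absolute constant. Vector norms are Euclidean.

The *network polynomial* [12] has one indeterminate for each state of each MAP variable:

$$F(\lambda)=\sum_{\mathbf x}f(\mathbf x)\prod_{i=1}^m\lambda_{i,x_i}.$$

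It is linear in each block $\lambda_i$. We identify states with unit vectors, so that $F(\mathbf x)=f(\mathbf x)$. Differentiating in $\lambda_{i,a}$ amounts to replacing $\lambda_i$ by a unit vector. Evaluating $F$ at a nonnegative rational point is one belief updating (BU) query: rescale each block into $[0,1]$ and use it as the likelihood of a new observed child of $X_i$. This is called soft evidence.

**Definition 1** *Let $A\subseteq\{1,\dots,m\}$ have complement $\bar A$. The* rank *$r(A)$ is the rank of the matrix $[f(\mathbf x_A,\mathbf x_{\bar A})]$. The* pairwise rank *$h(A)$ is the maximum over $\lambda$ of the rank of*

$$H_A(\lambda)=\left[\frac{\partial^2F}{\partial\lambda_{i,a}\,\partial\lambda_{j,b}}(\lambda)\right]_{(i,a):\,i\in A;\ (j,b):\,j\in\bar A}.$$

The maximum is the same over positive and over complex $\lambda$, because minors are polynomials. For positive $\lambda$, rescaling rows and columns turns $H_A(\lambda)$ into the matrix of posterior probabilities of $\{X_i=a,X_j=b\}$ under soft evidence $\lambda$.

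A rank factorization of $f$ extends multilinearly to $F=u(\lambda_A)^Tv(\lambda_{\bar A})$, where $u$ and $v$ have $r(A)$ coordinates. Then $H_A=Du^TDv$, with $D$ denoting the Jacobian, so $h(A)\le r(A)$. The gap can be large. If $\bar A$ holds copies of $s$ independent fair bits in $A$, then $r(A)=2^s$ and $h(A)\le s+1$.

**Definition 2** *A* hierarchy *is a rooted binary tree with leaves $1,\dots,m$, in which each node is identified with the set of leaves below it. The* pairwise width *$\kappa$ is the minimum, over hierarchies, of the largest $h(A)$ at a non-root node $A$.*

We use the following known results.

- **(F1)** For a symmetric matrix whose indices are grouped into $m$ blocks, the rank of the submatrix between $A$ and $\bar A$ is a symmetric submodular function of $A$ [9]. For such a function, a hierarchy with all values at most $k$ can be found, if one exists, with $C(k)m^{8k+O(1)}$ steps and evaluations [10]. (See [11] for a faster method.)
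- **(F2)** A finite spanning set $P\subset\mathbb Q^r$ contains a basis in which all points of $P$ have coordinates in $[-2,2]$. Such a *spanner* can be found with $C(r)$ linear optimizations over $P$ [13].
- **(F3)** A nonzero polynomial of degree $d$ vanishes with probability at most $d/W$ when its arguments are independent and uniform in $\{1,\dots,W\}$ [14].
- **(F4)** Fix a first-order formula over the reals, with parameters. If the set it defines lies in $[-1,1]^N$ and has dimension at most $d$, then it meets at most $C\theta^{-d}$ cubes of a grid of side $\theta\le1$ [15, Chapter 5]. For rational parameters of $\tau$ bits, emptiness can be decided in time $C\,\mathrm{poly}(\tau)$ [16]. In both cases $C$ depends only on the formula.
- **(F5)** If every nonempty fibre of a semialgebraic map on a subset of $\mathbb R^N$ has dimension at least $N-d$, then the image has dimension at most $d$ [17, Chapter 4].

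## 3. Complexity results

We first show that bounded pairwise width is strictly weaker than the assumptions of [1]. We then bound the exponent of any approximation scheme from below.

**Theorem 3** *For an instance of MAP-$z$-$w$, let $r=z^{w+1}$, or $r=z$ if the network is a tree. There is a hierarchy such that, at every non-root node $A$, we have $f(\mathbf x)=u_A(\mathbf x_A)^Tv_A(\mathbf x_{\bar A})$ with nonnegative vectors of dimension at most $r$. In particular $\kappa\le r$. The hierarchy, and any vector $u_A(\mathbf x_A)$, can be computed in time $C(z,w)\,\mathrm{poly}(L)$.*

**Proof** Compute a rooted binary tree decomposition of width at most $w$, as in [1]. By duplicating bags, give each MAP variable its own leaf bag containing it. Write $f(\mathbf x)$ as a sum, over full configurations consistent with $\mathbf e$, of the product of the tables and the indicators of $X_i=x_i$. Assign each table to a bag containing its variables, and each indicator to its leaf.

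For a given bag, let $A$ index the indicators assigned in its subtree. Once the variables of the bag are fixed, the sum splits into a factor from the subtree and a factor from the rest. These depend only on $\mathbf x_A$ and $\mathbf x_{\bar A}$, respectively, and variable elimination computes them. The distinct nonempty sets $A$ form a hierarchy.

In a tree, replace each MAP variable in the query by a new child that copies it, and insert copies of nodes until each has at most two children. The same splitting then holds after fixing a single node. $\square$

Small width does not require small cardinality. Consider a hidden Markov model with arbitrarily many states, whose outputs are the MAP variables and whose transition matrices have rank at most $\rho$. Each prefix has $r(A)\le\rho$. After factoring the transition matrices, each single output enters $f$ through a matrix of size at most $\rho\times\rho$. Hence $\kappa\le\rho^2$.

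Nor can small width always be turned into small treewidth and cardinality by rewriting the network. The proof uses the known gap between the rank and the nonnegative rank of distance matrices [18].

**Theorem 4** *For every even $m$ there is a tree of size polynomial in $m$, with $m$ binary MAP variables and $\kappa\le3$, such that every instance of MAP-$z$-$w$ with the same posterior on the MAP variables has $z^{w+1}\ge\log_2(m/3)$.*

**Proof** Take a chain whose $i$-th node stores a fresh fair bit and the sum of the bits so far. Let $X_i$ be a child that copies the bit. An observed child of the last node gives

$$f(\mathbf x)=2^{-m}m^{-2}\Big(\sum_ix_i-m/2\Big)^2.$$

For any $A$, each column of the matrix of $f$ is a quadratic in $s=\sum_{i\in A}x_i$. Hence $h(A)\le r(A)\le3$.

Apply Theorem 3 to the other instance. Its hierarchy has a node with $m/3\le|A|\le2m/3$, and by transposing we may assume $|A|\le m/2$. A row with sum $s$ vanishes exactly at the columns with sum $m/2-s$, and such columns exist. So there are $|A|+1$ different row supports. A sum of $z^{w+1}$ nonnegative matrices of rank one has at most $2^{z^{w+1}}$ different row supports. $\square$

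For the lower bound we use the following *$k$-register problem*. There are $k$ registers with values in $\{1/N,2/N,\dots,1\}$, and $J$ steps. Step $j$ has a set $S_j$ of registers and an explicit nonempty list of moves. A move specifies, for each register in $S_j$, a value read and a value written. The task is to choose one move per step so that every value read equals the value last written to that register, if there is one.

**Theorem 5** *There is an absolute constant $\gamma>0$ such that, for $1\le k\le\gamma z^w$, the $k$-register problem reduces to finding a $(1+\varepsilon)$-approximation for MAP-$z$-$w$ with $\varepsilon=1/(kN^2)$. The reduction takes $C(z,w)$ times polynomial time.*

**Proof** Repeat moves so that all lists have the same length $\ell$. Put

$$\varphi(b)=(b,\,1-b,\,b(1-b),\,1),\qquad\psi(a)=(a,\,1-a,\,1,\,a(1-a)),$$

so that $\sum_{t=1}^4\varphi_t(b)\psi_t(a)=1-(a-b)^2$. Let $n_c$ be the number of pairs of consecutive accesses to register $c$. A hidden class node selects $c$ with probability proportional to $4^{n_c}$.

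The class node is a parent of every node in a hidden chain, made of $J$ blocks of $\ell$ nodes. A chain node has 48 states: a phase (*before*, *here* or *after*) and a pair $(t,t')\in\{1,\dots,4\}^2$.

- At position $s$ of a block in which *here* has not yet occurred, the phase is *here* with probability $1/(\ell-s+1)$, and *before* otherwise. After *here*, the rest of the block has phase *after*. Thus each block selects one move uniformly.
- The pair is initially uniform and is copied along the chain. On entering a block $j$ with $c\in S_j$, it is replaced by $(t',t'')$, with $t''$ fresh and uniform.

Each chain node has a binary MAP child that indicates the phase *here*. It also has an observed child, whose other parent is the class node. The observation has probability 1 unless the phase is *here* and $c\in S_j$. In that case it has probability $\psi_t(a)\varphi_{t'}(b)$, where the move at that position reads $a$ from $c$ and writes $b$ to $c$. The first factor is omitted at the first access to $c$, and the second at the last access.

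We have $f(\mathbf x)=0$ unless $\mathbf x$ selects one move per step. If it does, each pair of consecutive accesses to $c$ shares one independent uniform index. Summing over these indices gives

$$f(\mathbf x)=\frac Zk\sum_{c=1}^k\ \prod\big(1-(a-b)^2\big),\qquad Z=\frac{k\,\ell^{-J}}{\sum_c4^{n_c}},$$

where the product runs over the $n_c$ pairs, with $b$ written and $a$ then read. So $\max f=Z$ if the register problem is solvable, and $\max f\le(1-\varepsilon)Z<Z/(1+\varepsilon)$ otherwise.

It remains to meet the bounds $z$ and $w$. If $z\ge48$, encode the class by $w-1$ nodes of $z$ states and one more digit of $\lfloor z/48\rfloor$ values, which is carried inside the chain nodes. This allows at least $z^w/96$ classes. If $z<48$, encode each chain node by six binary nodes and the class by $w-11$ nodes of $z$ states. In both cases the chain rule supplies the tables. Bags made of the class nodes and two consecutive chain positions, with extra bags for the children, give treewidth at most $w$. Hence $\gamma=48^{-11}$ works. $\square$

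**Corollary 6** *Suppose an algorithm finds $(1+\varepsilon)$-approximations for MAP-$z$-$w$ in time $C(z,w)(L/\varepsilon)^{a}$, with $a=a(z,w)\ge1$ and $C$ computable. Let $k=\lfloor\gamma z^w\rfloor\ge2$. Then, up to factors depending on $z$ and $w$:*

1. *$k$-Clique on $N$ vertices can be solved in time $N^{O(a)}$;*
2. *a 3-SAT formula of length $n$, given with a path decomposition of width $p$ of its primal graph, can be solved in time $2^{O(ap/k)}n^{O(a)}$.*

**Proof** For Clique, use one step per pair of registers. Its moves read the two ends of an edge, in either order, and write them back.

For 3-SAT, give each variable one of $p+1$ bit positions for as long as it stays in the bags. Pack the positions into $k$ registers, so that $N=2^{\lceil(p+1)/k\rceil}$. Introducing a variable is a step that overwrites its bit arbitrarily. A clause is a step that reads at most three registers, allows only values that satisfy it, and writes them back. All lists have $O(N^3)$ moves. Now apply Theorem 5. $\square$

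So the exponent must be unbounded unless FPT = W[1]. It must be $\Omega(z^w)$ unless, for every $\delta>0$, 3-SAT can be solved in time $2^{\delta p}n^{C(\delta)}$. Pathwidth hypotheses of this kind are studied in [19, 20]; we do not assume the Exponential Time Hypothesis. Trees have $\kappa\le z$, so the same hypothesis forces an exponent $\Omega(\kappa)$. For randomized algorithms, the randomized forms of these hypotheses are needed.

## 4. A new approximation algorithm for MAP

The algorithm keeps a short list of configurations at each node of a hierarchy.

**Definition 7** *Let $P$ be a set of configurations of $A$. A nonempty $K\subseteq P$ is a* $\delta$-kernel *of $P$ if, for every configuration $\mathbf y$ of $\bar A$,*

$$\max_{\mathbf x\in K}f(\mathbf x,\mathbf y)\ge(1-\delta)\max_{\mathbf x\in P}f(\mathbf x,\mathbf y).$$

We process children before parents. At a leaf, $P_A$ is the set of all states of its variable. At a node with children $A_1,A_2$, we put $P_A=K_{A_1}\times K_{A_2}$. At every non-root node we compute a $\delta$-kernel $K_A$ of $P_A$. At the root we return the best element of $P_A$.

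**Lemma 8** *With $\delta=\varepsilon/(4m)$, this propagation returns a $(1+\varepsilon)$-approximation.*

**Proof** Start with an optimal configuration and visit the non-root nodes in the same order. On reaching $A$, the restriction of the current configuration to $A$ lies in $P_A$. Replace it by an element of $K_A$, keeping at least a fraction $1-\delta$ of the value. The final configuration lies in the root list. Its value is at least $(1-\delta)^{2m}\ge1-\varepsilon/2\ge1/(1+\varepsilon)$ times the optimum. $\square$

Standard geometric kernels already improve the bound of [1].

**Theorem 9** *MAP-$z$-$w$ has a deterministic approximation scheme with running time $C(z,w)\,(m/\varepsilon)^{r-1}\,\mathrm{poly}(L,\log(1/\varepsilon))$, where $r=z^{w+1}$ in general and $r=z$ in trees.*

**Proof** Use the hierarchy of Theorem 3 and apply Lemma 17 (see the appendix) to the vectors $u_A(\mathbf x)$, for $\mathbf x\in P_A$. Kernels have size $C(r)\delta^{-(r-1)/2}$, so each $P_A$ has size $C(z,w)\delta^{-(r-1)}$. Lemma 8 gives the ratio. $\square$

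For general networks, the dimension $r(A)$ may be far larger than $\kappa$, so we need a different rule. The idea is as follows. Let $\Pi$ be an orthogonal projector. On the pairs $(u,v)$ with $u-\Pi u=a$ and $\Pi v=b$, we have $u^Tv=a^Tv+u^Tb$. Among these pairs the best $u$ does not depend on $v$, so one candidate serves them all. We show that few approximate families of this form cover all the pairs that can occur.

**Theorem 10** *Let $\alpha,\beta:\mathbb R^q\to\mathbb R^q$ be polynomial maps of degree at most $q$, with rational coefficients of $\tau$ bits. Suppose that $D\alpha(s)^TD\beta(t)$ has rank at most $\rho$ for all $s,t$. For $0<\eta<1$, one can compute in time $C(q)\eta^{-2\rho}\,\mathrm{poly}(\tau,\log(1/\eta))$ a list of at most $C(q)\eta^{-2\rho}$ rational triples $(Q,a,b)$ with the following property. Whenever $u$ and $v$ have norm less than 1 and lie in the closures of the images of $\alpha$ and $\beta$, respectively, some triple satisfies*

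$$|u-Qu-a|\le\eta,\qquad|Q^Tv-b|\le\eta.\tag{1}$$

**Proof** Put $\phi(s,t)=\alpha(s)^T\beta(t)$. Its matrix of mixed second derivatives is $\Gamma=D\alpha^TD\beta$. We may take $\rho$ to be the maximum rank of $\Gamma$, which (F4) computes. The set $G$ on which this rank is attained is open and dense.

For $(s,t)\in G$, consider the level set

$$S(s,t)=\{s':\nabla_t\phi(s',t)=\nabla_t\phi(s,t)\}.$$

Let $Z(s,t)$ be the space of vectors $c$ such that $c^T\alpha$ is constant on some neighbourhood of $s$ in $S(s,t)$. Let $\Pi$ be the orthogonal projector with kernel $Z(s,t)$, and define

$$\Phi(s,t)=\big(\Pi,\ \alpha(s)-\Pi\alpha(s),\ \Pi\beta(t)\big).$$

The graph of $\Phi$ is defined by a first-order formula that depends only on $q$ and $\rho$, with the coefficients of $\alpha$ and $\beta$ as parameters. We claim that each point of $G$ lies on a manifold of dimension $2(q-\rho)$ on which $\Phi$ is constant.

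*Constructing the manifold.* Consider the two-form

$$\omega=\sum_{i,j}\Gamma_{ij}\,ds_i\wedge dt_j=d\Big(\sum_j\frac{\partial\phi}{\partial t_j}\,dt_j\Big),$$

whose nondegenerate case is familiar in optimal transport [21]. Its kernel is $\ker\Gamma^T\times\ker\Gamma$, and both factors have dimension $q-\rho$ on $G$. The kernel of a closed two-form of constant rank is involutive. By the Frobenius theorem, each point of $G$ lies on a submanifold $\Lambda\subseteq G$ whose tangent spaces are these kernels.

Both coordinate projections of $\Lambda$ have constant rank $q-\rho$. After shrinking $\Lambda$, their images therefore lie in submanifolds $\Lambda_1,\Lambda_2$ of dimension $q-\rho$. Since $\Lambda\subseteq\Lambda_1\times\Lambda_2$ and the dimensions agree, $\Lambda$ is open in this product. Shrinking again, we may assume that $\Lambda=\Lambda_1\times\Lambda_2$ with both factors connected.

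*Constancy of $\Phi$.* Let $(s,t)\in\Lambda$. The map $\nabla_t\phi(\cdot,t)$ has Jacobian $\Gamma^T$, which annihilates the tangent spaces of $\Lambda_1$. Hence $\Lambda_1\subseteq S(s,t)$. This map has constant rank $\rho$ near $s$, so near $s$ the set $S(s,t)$ is a real analytic manifold of dimension $q-\rho$. It thus coincides with $\Lambda_1$ near $s$.

In particular, $\Lambda_1$ is a connected analytic manifold. By the identity theorem, $Z(s,t)$ consists exactly of the vectors $c$ for which $c^T\alpha$ is constant on all of $\Lambda_1$. So, throughout $\Lambda$, the matrix $\Pi$ is the projector onto

$$E=\mathrm{span}\{\alpha(s')-\alpha(s''):s',s''\in\Lambda_1\},$$

and $\alpha-\Pi\alpha$ is constant on $\Lambda_1$. For $s',s''\in\Lambda_1$, the function $t\mapsto(\alpha(s')-\alpha(s''))^T\beta(t)$ has gradient $\nabla_t\phi(s',t)-\nabla_t\phi(s'',t)$. This is zero at every $t\in\Lambda_2$, so the function is constant on $\Lambda_2$. Thus $\Pi\beta$ is constant on $\Lambda_2$, and the claim is proved.

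*The list.* Let $\Sigma\subseteq[-1,1]^{q^2+2q}$ be the image under $\Phi$ of the open set

$$G_1=\{(s,t)\in G:|\alpha(s)|<1,\ |\beta(t)|<1\}.$$

By the claim and (F5), $\dim\Sigma\le2\rho$. Repeatedly halve the sides of the cube, using (F4) to discard the subcubes that miss $\Sigma$. Stop at the first side length $\theta\le\eta/(2q)$, and output the centres of the remaining cubes. By (F4), each level has at most $C(q)\eta^{-2\rho}$ cubes. This gives the size and time bounds.

Given $u$ and $v$, density of $G$ gives $(s,t)\in G_1$ with $|\alpha(s)-u|\le\eta/2$ and $|\beta(t)-v|\le\eta/2$. The triple $\Phi(s,t)$ satisfies (1) with $\eta/2$ in place of $\eta$. Moving to the centre of its cube changes each entry by at most $\theta/2$, and so changes each left side of (1) by at most $q\theta\le\eta/2$. $\square$

The factors of $F$ have an unbounded number of arguments, so we restrict them before applying Theorem 10. Let $u:\mathbb C^N\to\mathbb C^r$ be multi-affine (of degree at most one in each argument), and let $d\le r$ be the maximum rank of its Jacobian. A *slice* of $u$ is obtained by fixing all but $d$ arguments so that the Jacobian still attains rank $d$. By Lemma 15, every value of $u$ is a limit of complex values of any slice.

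**Lemma 11** *Let $A$ be a non-root node, and let $F=u(\lambda_A)^Tv(\lambda_{\bar A})$, where $u$ and $v$ are rational multilinear maps with $r$ coordinates. Suppose we are given rational slices of $u$ and $v$, and the vectors $u(\mathbf x)$ for $\mathbf x\in P$, all with entries of $\tau$ bits. Suppose that $u(P)$ spans $\mathbb R^r$. Then one can compute a $\delta$-kernel $K$ of $P$ such that $u(K)$ spans $\mathbb R^r$ and*

$$|K|\le C(r)\,\delta^{-4h(A)},$$

*in time $C(r)\,|P|\,\delta^{-4h(A)}\,\mathrm{poly}(\tau,\log(|P|/\delta))$.*

**Proof** Find a spanner of $u(P)$ by (F2), and put its configurations in $K$. Let $B$ have the spanner as its columns. Replace $u$ by $B^{-1}u/(3r)$ and $v$ by $3rB^Tv$, and do the same for the slices $\tilde u,\tilde v$. The product $u^Tv$ is unchanged, and now $|u(\mathbf x)|<1$ on $P$.

Add dummy arguments so that both slices are defined on $\mathbb C^r=\mathbb R^{2r}$, and put

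$$\alpha=(\mathrm{Re}\,\tilde u,\ \mathrm{Im}\,\tilde u),\qquad\beta=(\mathrm{Re}\,\tilde v,\ -\mathrm{Im}\,\tilde v).$$

Apart from zero rows and columns, $D\tilde u^TD\tilde v$ is a submatrix of $H_A$ at a complex point. The matrix $D\alpha^TD\beta$ represents the real part of this complex bilinear form, so its rank is at most $2h(A)$. Apply Theorem 10 with $q=2r$, $\rho=2h(A)$ and $\eta=\delta/(16r^2)$.

Embed $\mathbb R^r$ in $\mathbb R^{2r}$ by appending zeros. For each triple $(Q,a,b)$, consider the $\mathbf x\in P$ with $|u(\mathbf x)-Qu(\mathbf x)-a|\le\eta$. If there are any, add to $K$ one that maximizes $u(\mathbf x)^Tb$. The size and time bounds follow.

Now fix $\mathbf y$, and let $\mathbf x\in P$ attain $\mu=\max_Pf(\cdot,\mathbf y)$. We may assume $\mu>0$. Each entry of $v(\mathbf y)$ equals $3rf(\mathbf x'',\mathbf y)$ for a spanner configuration $\mathbf x''$, so it lies in $[0,3r\mu]$. Hence $v'=v(\mathbf y)/(4r^2\mu)$ has norm less than 1. It is also a value of $v$, obtained by scaling one block.

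By Lemma 15 and Theorem 10, some triple satisfies (1) for $u(\mathbf x)$ and $v'$. Let $\mathbf x'$ be the configuration kept for this triple, and put $\Delta=u(\mathbf x)-u(\mathbf x')$. Then $|\Delta|\le2$, $|\Delta-Q\Delta|\le2\eta$ and $\Delta^Tb\le0$. Therefore

$$\Delta^Tv'=(\Delta-Q\Delta)^Tv'+\Delta^T(Q^Tv'-b)+\Delta^Tb\le4\eta.$$

Multiplying by $4r^2\mu$ gives $f(\mathbf x,\mathbf y)-f(\mathbf x',\mathbf y)\le\delta\mu$. $\square$

We can now prove the main result.

**Theorem 12** *There is a randomized algorithm that, given any MAP instance and $\varepsilon$, with probability at least $3/4$ returns a $(1+\varepsilon)$-approximation within*

$$C(\kappa)\,(m/\varepsilon)^{12\kappa}\,\mathrm{poly}(L,\log(1/\varepsilon))$$

*bit operations and BU queries. Neither $\kappa$ nor a hierarchy is part of the input.*

**Proof** *Step 1: the hierarchy.* Draw $\lambda^0$ uniformly from $\{1,\dots,2^{m+3}mM\}^M$. Every minor of every $H_A$ has degree at most $mM$. Apply (F3) to one largest nonzero minor for each $A$. With probability at least $7/8$, $\operatorname{rank}H_A(\lambda^0)=h(A)$ for all $A$. Compute the Hessian of $F$ at $\lambda^0$ with at most $M^2$ queries, and run (F1) for $k=1,2,\dots$. This finds $\kappa$ and a hierarchy attaining it.

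*Step 2: the factors.* By Lemma 16, every non-root node has $r(A)\le R:=2^{2^\kappa}$. Draw $\lambda^1,\dots,\lambda^R$ independently and uniformly from $\{1,\dots,48m^2R\}^M$. For each non-root node $A$, compute

$$G_A=\big[F(\lambda^s_A,\lambda^t_{\bar A})\big]_{s,t\le R},\qquad J_A=\big[\partial_jF(\lambda^1_A,\lambda^t_{\bar A})\big]_{t\le R,\ j},$$

where $j$ runs over the coordinates of $\lambda_A$. Compute $J_{\bar A}$ in the same way. These are fewer than $6m$ matrices, and their minors have degree at most $mR$. By (F3), with probability at least $7/8$ they all have their maximum possible rank. Assume this happens.

Let $r=r(A)$ and, for the analysis, take a rank factorization $F=(u^0)^Tv^0$. The values of $u^0$ span $\mathbb R^r$, and so do those of $v^0$. Hence $G_A$ has rank $r$. Choose a nonsingular $r\times r$ submatrix $G_A[I,I']$ and form the skeleton factorization [22]:

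$$u(\lambda_A)=\big(F(\lambda_A,\lambda^t_{\bar A})\big)_{t\in I'},\qquad v(\lambda_{\bar A})=G_A[I,I']^{-1}\big(F(\lambda^s_A,\lambda_{\bar A})\big)_{s\in I}.$$

If $V$ is the invertible matrix with columns $v^0(\lambda^t_{\bar A})$, $t\in I'$, then $u=V^Tu^0$ and $v=V^{-1}v^0$. So $F=u^Tv$, and each factor can be evaluated at a nonnegative point with $r$ queries.

Since the vectors $v^0(\lambda^t_{\bar A})$ span $\mathbb R^r$, the matrices $J_A$ and $Du(\lambda^1_A)$ have the same column dependencies. The maximum possible rank of $J_A$ equals that of $Du$. To get a slice of $u$, we therefore free the coordinates of a column basis of $J_A$ and fix the others at $\lambda^1$. The coefficients of the slice follow by interpolation from at most $2^r$ values at zero-one points. A slice of $v$ comes from $J_{\bar A}$ in the same way. All these numbers have $C(\kappa)\,\mathrm{poly}(L)$ bits.

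*Step 3: propagation.* Run the propagation of Lemma 8, pruning with Lemma 11. We must check that $u(P_A)$ spans $\mathbb R^{r(A)}$. Equivalently, the rows $f(\mathbf x,\cdot)$ with $\mathbf x\in P_A$ must span all the rows at $A$. This is clear at a leaf. At an internal node, the rows of $K_{A_1}$ and $K_{A_2}$ span at the two children, by induction and Lemma 11. Expanding first in $\mathbf x_1$ and then in $\mathbf x_2$ writes any row $f(\mathbf x_1,\mathbf x_2,\cdot)$ as a combination of rows indexed by $K_{A_1}\times K_{A_2}$.

Kernels have size $C(\kappa)\delta^{-4\kappa}$, so $|P_A|\le M+C(\kappa)\delta^{-8\kappa}$. With $\delta=\varepsilon/(4m)$, Lemma 11 gives the stated bound, which also covers the cost of (F1). $\square$

**Theorem 13** *For all fixed $w$ and $k$, MAP-$\infty$-$w$ restricted to instances with $\kappa\le k$ has a deterministic FPTAS.*

**Proof** For fixed $w$, BU takes polynomial time regardless of the cardinalities. It remains to remove the two random choices in Theorem 12.

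In Step 1, apply Lemma 18 to all minors of the Hessian of order at most $k+1$. The resulting point satisfies

$$\min\{\operatorname{rank}H_A(\lambda^0),k+1\}=\min\{h(A),k+1\}$$

for every $A$. So (F1) still finds $\kappa$ and an optimal hierarchy. In Step 2 the matrices have a constant number of rows, and hence polynomially many minors. Apply Lemma 18 to all of them. $\square$

By Theorems 3 and 4, this strictly extends [1, Theorem 13].

The experiments in [1] also suggest that exact MAP is often easy on random instances. We close with a rigorous statement of this kind. It follows the isolation approach to smoothed analysis [23, 24].

**Corollary 14** *Fix $w$ and $k$. Take an instance of MAP-$\infty$-$w$ with $\kappa\le k$, and let $1/\sigma$ be a positive integer. Draw weights $\nu_{i,a}$ independently and uniformly from $\{1-\sigma t/M:t=0,\dots,M-1\}$. An exact maximizer of $f_\nu(\mathbf x)=f(\mathbf x)\prod_i\nu_{i,x_i}$ can be found in expected time polynomial in $L$ and $1/\sigma$.*

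**Proof** Soft evidence only rescales the arguments of $F$, so it does not increase $\kappa$. This includes zero-one evidence that fixes some MAP variables. Theorem 13 thus applies to $f_\nu$ with any prefix of the variables fixed. (A prefix of probability zero is detected by BU and discarded.)

Let $\varepsilon=\sigma/(8M)$, and let $V$ be the value returned with nothing fixed. Enumerate prefixes, extending only those whose returned value is at least $V/(1+\varepsilon)$. Every prefix of an optimum survives. Every surviving prefix extends to a member of

$$\mathcal S=\{\mathbf x:f_\nu(\mathbf x)\ge(1+\varepsilon)^{-2}\max f_\nu\}.$$

So we find an optimum with at most $1+M|\mathcal S|$ calls to the scheme.

View configurations as subsets of the $M$ states. By Pajor's lemma [25], $|\mathcal S|$ is at most the number of sets $T$ shattered by $\mathcal S$, meaning that every subset of $T$ equals $\mathbf x\cap T$ for some $\mathbf x\in\mathcal S$. Fix $T$ and condition on the weights outside it. For $U\subseteq T$, put

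$$g(U)=\max_{\mathbf x\cap T=U}f(\mathbf x)\prod_{j\in\mathbf x\setminus T}\nu_j.$$

If $T$ is shattered, then for each $j\in T$ the numbers $g(\emptyset)$ and $\nu_jg(\{j\})$ are positive and within a factor $(1+\varepsilon)^2$ of each other. This confines $\nu_j$ to a fixed interval whose endpoints have ratio $(1+\varepsilon)^4<1+\sigma/M$. Such an interval contains at most one possible weight. So $T$ is shattered with probability at most $M^{-|T|}$, and $\mathbb E|\mathcal S|\le(1+1/M)^M<3$. $\square$

## 5. Final remarks

Bounded treewidth and cardinality play two roles in [1]: they make belief updating easy, and they keep the candidate lists short. For the second role, bounded pairwise width is enough. Theorem 12 accesses the model only through $F$, so it applies equally to other representations with efficient exact marginalization, such as sum-product networks.

Some limitations remain. The factor $C(\kappa)$ comes from real quantifier elimination in dimension up to doubly exponential in $\kappa$, so Theorem 12 is not a practical algorithm. Theorem 9 avoids that machinery. The constant 12 has not been optimized, and the lower bounds are conditional. When $w>1$ and $z$ grows, a factor of order $z$ separates the exponents in Theorem 9 and Corollary 6.

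## Appendix A. Auxiliary results used in the proofs

**Lemma 15** *Let $u:\mathbb C^N\to\mathbb C^r$ be multi-affine, with maximum Jacobian rank $d$. Its image lies in the Euclidean closure of the image of any slice, and it spans a space of dimension at most $2^d$.*

**Proof** In characteristic zero, the Zariski closure of the image of a polynomial map is irreducible, and its dimension is the maximum Jacobian rank. The closures for $u$ and for a slice are nested and both have dimension $d$, so they are equal. The image of the slice is constructible, so its Zariski and Euclidean closures agree. Finally, a slice exists and has at most $2^d$ coefficient vectors, whose span contains this closure. $\square$

**Lemma 16** *For every nonempty proper subset $A$, $r(A)\le2^{2^{h(A)}}$.*

**Proof** Fix $\lambda_{\bar A}$. The multi-affine map $\lambda_A\mapsto\nabla_{\bar A}F(\lambda_A,\lambda_{\bar A})$ has Jacobian rank at most $h(A)$. By Lemma 15, the matrix with rows $\nabla_{\bar A}F(\mathbf x_A,\lambda_{\bar A})$, one for each configuration $\mathbf x_A$, has rank at most $2^{h(A)}$.

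This matrix is the Jacobian of the multi-affine map $\lambda_{\bar A}\mapsto(F(\mathbf x_A,\lambda_{\bar A}))_{\mathbf x_A}$, and the bound holds at every point. The values of this map include all columns of $[f(\mathbf x_A,\mathbf x_{\bar A})]$. Apply Lemma 15 again. $\square$

The next lemma is the kernel construction of [6, 7]. We include a proof to cover the bit complexity.

**Lemma 17** *Let $P\subset\mathbb Q^r$ be finite and nonempty, with entries of $\tau$ bits, and let $0<\delta<1$. In time $C(r)(|P|+\delta^{-(r-1)})\,\mathrm{poly}(\tau,\log(|P|/\delta))$ one can find $K\subseteq P$ of size at most $C(r)\delta^{-(r-1)/2}$ such that $\max_Ku^Tv\ge(1-\delta)\max_Pu^Tv$ for every $v$ that is nonnegative on $P$.*

**Proof** The case $P=\{0\}$ is trivial. Otherwise pass to the span of $P$ and change coordinates as in Lemma 11. Then $P$ lies in the open unit ball, and $|v|\le3r^2\mu$, where $\mu=\max_Pu^Tv$.

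Let $\eta$ be the largest power of $1/4$ with $\eta\le\delta/(9r^3)$. Round the points towards zero onto $\eta\mathbb Z^r$. For each $y\in\sqrt\eta\,\mathbb Z^r$ on the boundary of $[-2,2]^r$, keep a point whose rounding is nearest to $y$.

Let $u$ be a rounded point and $v\ne0$. Choose $t>0$ with $u+tv$ on the boundary, so that $t|v|\ge1$. Choose a grid point $y=u+tv+e$ on the boundary with $|e|^2\le r\eta$. The nearest rounded point $u'$ satisfies $|u'-y|\le|u-y|$, which gives

$$2t(u-u')^Tv\le2(u'-u)^Te-|u'-u|^2\le r\eta.$$

Including the two roundings, the loss is at most $3r\eta|v|\le\delta\mu$.

To find the nearest points, treat each facet separately, say $y_1=2$. One scan of $P$ tabulates the minimum of $(u_1-2)^2$ for each $(u_2,\dots,u_r)$. For $j=2,\dots,r$, replace the index $u_j$ by $y_j$, minimizing the previous entry plus $(u_j-y_j)^2$ and recording the minimizer. With the other indices fixed and $y_j^2$ subtracted, this is a lower envelope of lines, which takes nearly linear time. Every table has at most $C(r)\eta^{-(r-1)}$ entries. $\square$

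**Lemma 18** *Fix $w$ and $R$, and take an instance of MAP-$\infty$-$w$. Consider a list of determinants of order at most $R$. Each entry is zero or $F(\mu_1,\dots,\mu_m)$, where $\mu_i$ is a unit vector or the $i$-th block of one of $R$ vectors of indeterminates. In deterministic time polynomial in $L$ and the length of the list, one can find a positive integer point at which every determinant that is not identically zero is nonzero.*

**Proof** We first test whether a determinant $\Delta$ of order $t$ vanishes identically after some indeterminates have been fixed. It has degree at most $R$ in each indeterminate. So it vanishes identically if and only if $\mathbb E\Delta^2=0$ when the remaining indeterminates are independent and uniform in $\{0,\dots,R\}$.

The square $\Delta^2$ is a signed sum of $(t!)^2$ products of $2t$ entries. By independence of the blocks, a product without a zero entry has expectation

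$$\sum_{\mathbf x^1,\dots,\mathbf x^{2t}}\ \prod_{c=1}^{2t}f(\mathbf x^c)\ \prod_{i=1}^m\mathbb E\prod_{c=1}^{2t}\mu^c_{i,x_i^c}.$$

This is a sum-product over $2t$ copies of the network, with one explicit extra factor on the copies of each $X_i$. Replacing each variable in a tree decomposition by its copies gives bags of size at most $2R(w+1)$. Variable elimination therefore evaluates the sum in polynomial time.

Discard the determinants that vanish identically, and suppose $J$ remain. Fix the indeterminates one at a time. For each determinant, at most $R$ values of the next indeterminate make it vanish identically. So some value in $\{1,\dots,JR+1\}$ preserves all of them, and the test finds it. $\square$
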